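# Risk Aversion, the Price of Information, and the Timing of Technology Adoption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the price of information affects the adoption date in the undiscounted sequential model of Smith and Ulu (2017). A risk-neutral decision maker (DM) never decides sooner when signals become cheaper, and Smith and Ulu state informally that cheaper information also delays adoption under risk aversion. We show that this fails, and we determine how much of it can be kept. Assign any positive adoption dates to finitely many prices. Then some power utility, prior, and binary signal with the monotone likelihood ratio property produce exactly those dates, with probability arbitrarily close to one. For every utility with decreasing absolute risk aversion and a given worst-case loss, we find a necessary and sufficient condition that prevents a price cut from advancing the decision to a given date, for all priors and signals. Within this class, only constant absolute risk aversion prevents it in every problem. The condition is simple for power utility with relative risk aversion $\gamma\ge1$, wealth $w$, worst-case loss $\ell$, and possible spending on signals of at most $w/\gamma$: a price cut cannot advance the decision to a date before $\lfloor w/\ell\rfloor$, and this bound is sharp.

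**Keywords:** dynamic programming • sequential sampling • demand for information • Giffen goods

## 1. Introduction

Consider the owner of a small firm who must decide whether to put most of her capital into a new battery design. A laboratory will run durability tests, one at a time, for a fixed fee. If the laboratory lowers its fee, we would expect her to order at least as many tests and to commit no sooner. But the lower fee also applies to the tests she has already ordered. She reaches each decision with more money, so she is better able to absorb a failure and may see less need for another test. Which effect prevails?

In this paper, we answer this question in the model of Smith and Ulu (2017, hereafter SU). A decision maker (DM) buys signals about a technology at a price $c$ each, until she adopts or rejects it. In their Section 4.3, SU list informally several properties that carry over from the risk-neutral model. One of them is that reducing $c$ "delays adoption." With current wealth and beliefs held fixed, a lower price does favor waiting. However, two DMs who start alike and pay different prices have the same wealth only at the initial date.

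We first show that **the adoption date can depend on the price in an arbitrary way**. Given finitely many prices and a positive date for each, we construct a single problem in which the DM adopts at those dates with probability arbitrarily close to one (Proposition 4.1). The signals are binary and satisfy the monotone likelihood ratio (MLR) property. The utility is a power function whose exponent depends on the prices and dates. If the dates are distinct and MLR is not required, logarithmic utility suffices (Proposition 5.3). Information can thus be a Giffen good, and its demand curve can rise and fall any number of times.

We then locate **the exact boundary of this behavior**. For any utility with decreasing absolute risk aversion (DARA) and any bound $\ell$ on losses, one inequality determines whether a price cut can advance the decision to a given date (Proposition 6.1). Let $N_c$ be the number of signals bought at price $c$. For power utility with $\gamma\ge1$, wealth $w$, and possible spending on signals of at most $w/\gamma$, the result is

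$$N_{c_1}\ \ge\ \min\{N_{c_2},\ \lfloor w/\ell\rfloor\}\qquad\text{for } c_1<c_2<\ell ,$$

whatever the prior and signal process. The bound is sharp. For each such price cut and each horizon $T>\lfloor w/\ell\rfloor$, there is an MLR example in which adoption moves from date $T$ to date $\lfloor w/\ell\rfloor$ with probability close to one (Proposition 6.2).

Finally, every DARA utility that does not have constant absolute risk aversion (CARA) admits examples in which a price cut divides the adoption date by an arbitrarily large factor, with positive probability. These examples satisfy the risk tolerance bound that SU use to obtain monotonic policies (Proposition 6.3). Our results concern SU's informal statement about timing and do not conflict with their numbered propositions.

Section 2 presents the model and a small example, and Section 3 records the comparisons that hold easily. Section 4 treats arbitrary adoption dates. Section 5 develops a second construction, which we use in Section 6 to obtain the exact boundary. The longer proofs are in the appendix.

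### 1.1. Literature Review

The model descends from McCardle (1985). Lippman and McCardle (1987) asked how cheaper, faster, or better information changes the timing of the decision, and Ulu and Smith (2009) studied information costs with general priors and signals. These papers assume risk neutrality. Jensen (1988) showed that, with both free and costly sources, the decision to buy information need not be monotonic in beliefs. SU's counterexamples vary the prior or the risk attitude. We hold both fixed and vary the price.

In single-period problems, the value of information need not be monotonic in wealth or risk aversion (Hilton 1981). Mehrez (1985) and Abbas et al. (2013) obtain positive results for accept-or-reject decisions. Moscarini and Smith (2002) and Keppo et al. (2008) study the static demand for observations when their cost is subtracted from utility, which excludes the wealth effect considered here. We know of no earlier characterization of that effect on stopping dates in this model.

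The mechanism has a precedent in insurance, which can be a Giffen good (Hoy and Robson 1981, Briys et al. 1989). Quah (2003) relates the law of demand to risk aversion in consumer theory. Our question about which demand patterns can occur is in the spirit of Sonnenschein (1973). In proving the positive result, we compare payoff differences after multiplying one by a positive constant. This device is familiar from Quah and Strulovici (2009) and is related to SU's scaling functions.

## 2. The Model

### 2.1. The Model

The technology has an unknown benefit $\theta\ge-\ell$ with prior $\pi$. The DM has initial wealth $w$ and may buy up to $T$ signals at a price $c>0$ each. Given $\theta$, the signals are independent, with a common, strictly positive likelihood function.

The utility $u$ is defined on $(0,\infty)$ and is twice continuously differentiable, with $u'>0$ and $u''\le0$. We assume that $w>\ell+Tc$ at every price considered, so wealth stays positive, and that expected utilities are finite.

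With current wealth $y$, beliefs $\pi$, and $k$ signals still available, the value function is

$$
\begin{aligned}
U_0(y,\pi)&=\max\big\{\mathbb E[u(y+\tilde\theta)\mid\pi],\ u(y)\big\},\\
U_k(y,\pi)&=\max\begin{cases}\mathbb E[u(y+\tilde\theta)\mid\pi]&\text{(adopt)},\\ u(y)&\text{(reject)},\\ \mathbb E[U_{k-1}(y-c,\Pi(\pi,\tilde x))\mid\pi]&\text{(wait)},\end{cases}
\end{aligned}\tag{1}
$$

where $\Pi(\pi,x)$ is the posterior after signal $x$. This is SU's model with $T+1$ periods, since waiting is dominated in their last period. Ties are resolved in favor of waiting. None of our examples depends on this convention.

*Date* $n$ is the time at which $n$ signals have been bought. A *plan* specifies a stopping date and a final decision as functions of the signals observed. The value of waiting is the largest expected utility among plans that buy at least one more signal. Beliefs do not depend on the price, so the same plans are available at every price.

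To compare prices, we give all DMs the same $u$, $w$, prior, benefit, and sequence of signals. Let $N_c$ be the optimal stopping date at price $c$.

**Definition 2.1 (Reversals).** For prices $c_1<c_2$, there is a *reversal at date $n$* if $N_{c_1}=n<N_{c_2}$ with positive probability.

A *test* is a signal process with two results, pass and fail. It satisfies the MLR property when the probability of passing is nondecreasing in $\theta$. The *all-pass path* is the event that all $T$ signals are passes.

We write $\rho=-u''/u'$. The utility is DARA if $\rho$ is nonincreasing and CARA if $\rho$ is constant. Power utility is $u(y)=-y^{1-\gamma}$ for $\gamma>1$ and $u(y)=\ln y$ for $\gamma=1$. SU (Proposition 7.2) show that adoption policies are monotonic in the likelihood ratio order if the signals satisfy MLR, $u$ is DARA, and

$$\ell\,\rho\big(w-\ell-(T+2)c\big)\le1. \tag{2}$$

### 2.2. An Illustrative Example

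Let $u(y)=-1000/y$, $w=100$, and $T=2$. The benefit is $-90$ with probability $0.08$ and $900$ otherwise. The good technology passes a test with probability $0.9$ and the bad one with probability $0.1$. We compare the prices 1 and 2. At either price, a DM who has bought two tests adopts only if both were passed. Table 1 gives the rest of the calculation.

**Table 1.** Expected Utilities in the Example (Optimal Choices in Bold)

| History | Probability of loss | Adopt, $c=1$ | Reject, $c=1$ | Wait, $c=1$ | Adopt, $c=2$ | Reject, $c=2$ | Wait, $c=2$ |
|---|---|---|---|---|---|---|---|
| None | 2/25 | −8.920 | −10.000 | **−3.374** | −8.920 | −10.000 | **−3.492** |
| Pass | 2/209 | **−2.055** | −10.101 | −2.111 | −2.189 | −10.204 | **−2.176** |
| Fail | 18/41 | −49.342 | **−10.101** | −10.204 | −55.440 | **−10.204** | −10.417 |

At price 1, the DM buys exactly one test. At price 2, she buys a second whenever the first is passed. Doubling the price thus raises the expected number of tests from 1 to 1.836.

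The reason is that a mistaken adoption after one test leaves her with 9 at the low price and with 8 at the high price. This difference matters more to her than the higher fee for the second test. Since there are only two outcomes, both policies are monotonic in beliefs (SU, Proposition 5.3).

## 3. Straightforward Properties

We will use the following consequence of Pratt (1964). If $u$ is DARA, then for every gamble $\tilde z$ and all $y'\ge y$,

$$\mathbb E u(y+\tilde z)\ge u(y)\quad\Longrightarrow\quad \mathbb E u(y'+\tilde z)\ge u(y'). \tag{3}$$

**Proposition 3.1 (Comparisons That Survive Risk Aversion).** *Let $c_1<c_2$. For any prior and signal process:*

*(i) There is no reversal at date 0.*

*(ii) If $u$ is CARA, there is no reversal at any date.*

*(iii) If $u$ is DARA and the DM waits after some history at price $c_2$, then after that history she strictly prefers waiting to rejecting at price $c_1$.*

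**Proof.** Consider a history of length $n$ after which the DM waits at price $c_2$, and let $y_i=w-nc_i$. Take her optimal plan from that point. Let $\tilde z_i$ be the further change in wealth that this plan produces at price $c_i$. Then $\tilde z_1>\tilde z_2$ and

$$\mathbb Eu(y_2+\tilde z_2)\ge\max\{\mathbb Eu(y_2+\tilde\theta),\,u(y_2)\}.$$

If $n=0$ or $u$ is CARA, we may replace $y_2$ with $y_1$ throughout. If $u$ is DARA, (3) allows this replacement in the comparison with rejection. Replacing $\tilde z_2$ with $\tilde z_1$ then strictly increases the left side. □

## 4. Arbitrary Adoption Dates

By Proposition 3.1(i), a DM who starts gathering information at one price also starts at every lower price. Once she has started, the assumptions of power utility and MLR signals place no restriction on when she adopts.

**Proposition 4.1 (Arbitrary Adoption Dates).** *Let $m\ge2$, $0<c_1<\dots<c_m$, $d_1,\dots,d_m\in\{1,\dots,T\}$, and $\varepsilon>0$. There are a power utility, an initial wealth, a prior with $m+1$ outcomes, and an MLR test such that:*

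*(i) The all-pass path has probability at least $1-\varepsilon$.*

*(ii) On that path, for each $i$, the DM who pays $c_i$ adopts at date $d_i$.*

*In particular, $|\mathbb E N_{c_i}-d_i|\le\varepsilon T$ for every $i$.*

**Proof.** See Appendix A.1. □

The prior has one good outcome and one bad outcome for each price. Each passed test reduces the weight on a bad outcome by a constant factor. Each fee increases the disutility of that outcome, by a factor that grows as wealth falls. For bad outcome $i$, we make these two effects balance at date $d_i$ when the price is $c_i$.

We then choose the severities and prior weights so that outcome $i$ is the DM's main concern at price $c_i$. Higher prices direct her attention to worse outcomes. These outcomes fail the test more often, as MLR requires.

## 5. Screening Tests

In Proposition 4.1 we were free to choose the degree of risk aversion. We now give a construction for a fixed utility. It reduces the decision at each date on the all-pass path to a comparison involving one gamble of our choice.

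Let $\tilde z_0,\dots,\tilde z_{T-1}$ be gambles with finite supports. We call the sequence *separated* if the dates split into consecutive blocks such that gambles in the same block have the same distribution and gambles in different blocks have disjoint supports. Define

$$D_k(c)=u(w-(k+1)c)-\mathbb Eu(w-kc+\tilde z_k). \tag{4}$$

Thus $D_k(c)>0$ when the DM at date $k$ would pay one more fee to avoid $\tilde z_k$.

**Proposition 5.1 (Screening Tests).** *Fix $u$, $w$, and a finite set of prices with maximum $\bar c$. Take a separated sequence with $w+\tilde z_k>T\bar c$ for all $k$. There are a test and a prior, supported on the outcomes of these gambles and one larger outcome, such that at each of the prices and after $k$ passes in $k$ tests:*

*(i) Rejecting is not optimal, for $0\le k\le T$.*

*(ii) For $k<T$, waiting is uniquely optimal if $D_k(c)>0$, and adopting is uniquely optimal if $D_k(c)<0$.*

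*The test satisfies MLR if the supports of later blocks lie above those of earlier blocks. If $u'(\infty)=0$, the probability of the all-pass path can be made arbitrarily close to one.*

**Proof.** See Appendix A.2. □

Our first application shows that one suitable gamble can move adoption from the end of the horizon to date $n$.

**Proposition 5.2 (Large Reversals).** *Suppose $u$ is DARA, $1\le n<T$, $c_1<c_2<\ell$, and $w>\ell+Tc_2$. Suppose a two-point gamble $\tilde z>-\ell$ satisfies*

$$
\begin{aligned}
\mathbb Eu(w-nc_1+\tilde z)&>u(w-(n+1)c_1),\\
\mathbb Eu(w-nc_2+\tilde z)&<u(w-(n+1)c_2).
\end{aligned}\tag{5}
$$

*Then there are a four-outcome prior on $[-\ell,\infty)$ and an MLR test such that, on the all-pass path, the DM adopts at date $n$ at price $c_1$ and at date $T$ at price $c_2$. If $u'(\infty)=0$, this path can be given probability arbitrarily close to one.*

**Proof.** Set $\tilde z_k=-\ell$ for $k<n$ and $\tilde z_k=\tilde z$ for $k\ge n$. Since $\ell>c_2$, we have $D_k(c_i)>0$ for $k<n$ at both prices. By (5), $D_n(c_1)<0<D_n(c_2)$.

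For $k\ge n$, the inequality $D_k(c_2)>0$ says that the gamble $\tilde z+c_2$ is strictly refused at wealth $w-(k+1)c_2$. This holds for $k=n$, so by (3) it holds for $k>n$. Now apply Proposition 5.1. □

Our second application is a version of Proposition 4.1 for a single, standard utility.

**Proposition 5.3 (Distinct Dates with Logarithmic Utility).** *Let $u=\ln$, $0<c_1<\dots<c_m$, $w\ge5Tc_m$, and $\varepsilon>0$. If $d_1,\dots,d_m\in\{1,\dots,T\}$ are distinct, then conclusions (i) and (ii) of Proposition 4.1 hold for some finitely supported prior and some test, which need not satisfy MLR.*

**Proof.** Suppose $k=d_i<T$. Let $v=w-(k+1)c_i$, and choose $\sigma>0$ with $\cosh\sigma=1+1/k$. Let $\tilde z_k$ take the two values $ve^{\pm\sigma}-(w-kc_i)$ with equal probability. Since $v\ge4Tc_m$ and $e^{-\sigma}\ge2-\sqrt3>1/4$, we have $w+\tilde z_k>Tc_m$.

At a listed price $c=c_i+\delta$, the product of the two values of $w-kc+\tilde z_k$ is

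$$(ve^{\sigma}-k\delta)(ve^{-\sigma}-k\delta)=\big(w-(k+1)c\big)^2-(2k+1)\delta^2 .$$

Hence $D_k(c_i)=0$, and $D_k(c_j)>0$ for $j\ne i$. At every other date $k<T$, let $\tilde z_k=-2c_m$, so that $D_k>0$ at all the prices.

Now add a small positive constant to each gamble, choosing the constants so that the supports are disjoint. Then $D_k(c_i)$ is negative if $k=d_i$ and positive otherwise. Apply Proposition 5.1, with each date as its own block. □

## 6. When Can Cheaper Information Hasten Adoption?

### 6.1. An Exact Condition

Fix a DARA utility, a date $1\le n<T$, and prices $c_1<c_2<\ell$, with $w>\ell+Tc_2$. (At a price of $\ell$ or more, waiting is never strictly better than adopting.) Let $\rho_\infty=\lim_{y\to\infty}\rho(y)$, and define

$$b_i=u(w-(n+1)c_i)-u(w-nc_i-\ell)>0,$$

$$\kappa=\frac{u(\infty)-u(w-(n+1)c_1)}{u(\infty)-u(w-(n+1)c_2)},\qquad
\lambda=\frac{\int_{nc_1}^{(n+1)c_1}e^{\rho_\infty x}\,dx}{\int_{nc_2}^{(n+1)c_2}e^{\rho_\infty x}\,dx},$$

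with $\kappa=1$ if $u$ is unbounded above. Note that $\kappa\le1$ and $\lambda\le c_1/c_2$.

These ratios describe how a price cut rescales the consequences of waiting. The benefit of avoiding the worst outcome is multiplied by $b_1/b_2$. The loss from rejecting a very good technology is multiplied by $\kappa$. The utility cost of testing a very good technology is multiplied by $\lambda$. The next result shows that no other outcomes need to be checked.

**Proposition 6.1 (Exact Condition for Reversals).** *Under the assumptions above, the following are equivalent:*

*(i) $b_1/b_2\ge\max\{\kappa,\lambda\}$.*

*(ii) There is no reversal at date $n$ for any prior on $[-\ell,\infty)$ and any signal process.*

*(iii) There is no reversal at date $n$ for any prior on $[-\ell,\infty)$ with at most four outcomes and any MLR test.*

*Moreover, if $b_1/b_2<\kappa$, the conclusions of Proposition 5.2 hold.*

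**Proof.** See Appendix A.3. □

### 6.2. Power Utility

For power utility, the comparison of $b_1/b_2$ with $\kappa$ depends on neither the prices nor the degree of risk aversion.

**Proposition 6.2 (The Earliest Reversal with Power Utility).** *Suppose $u$ is a power utility with $\gamma\ge1$, $c_1<c_2<\ell$, and $w>\ell+Tc_2$. Let $n^*=\lfloor w/\ell\rfloor$.*

*(i) If $\gamma Tc_2\le w$, which is automatic for $\gamma=1$, then $N_{c_1}\ge\min\{N_{c_2},n^*\}$ almost surely, for every prior on $[-\ell,\infty)$ and every signal process.*

*(ii) If $n^*\le n<T$ and $\varepsilon>0$, there are a four-outcome prior on $[-\ell,\infty)$ and an MLR test such that, with probability at least $1-\varepsilon$, the DM adopts at date $n$ at price $c_1$ and at date $T$ at price $c_2$.*

**Proof.** Fix $1\le n<T$, and let

$$q(c)=\frac{w-(n+1)c}{w-\ell-nc}.$$

We have $q>1$ on $[c_1,c_2]$, and $q'$ has the sign of $(n+1)\ell-w$. For $\gamma=1$, we have $b_i=\ln q(c_i)$ and $\kappa=1$. For $\gamma>1$,

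$$\kappa=\left(\frac{w-(n+1)c_2}{w-(n+1)c_1}\right)^{\gamma-1},\qquad \frac{b_1}{b_2}=\kappa\,\frac{q(c_1)^{\gamma-1}-1}{q(c_2)^{\gamma-1}-1}.$$

In both cases, $b_1/b_2\ge\kappa$ if and only if $(n+1)\ell\le w$, that is, if and only if $n<n^*$. Since $u'(\infty)=0$, part (ii) follows from the last statement of Proposition 6.1.

For part (i), we have $\rho_\infty=0$, so $\lambda=c_1/c_2$. The function $c\,(w-(n+1)c)^{\gamma-1}$ is increasing for $0<c\le w/(\gamma(n+1))$. Hence $\gamma Tc_2\le w$ implies $\kappa\ge\lambda$. Propositions 6.1 and 3.1(i) then exclude reversals at all dates before $n^*$. □

Under the spending limit in part (i), cheaper information is therefore guaranteed not to hasten the decision exactly when

$$\ell\le w/T .$$

Over long horizons, this is much more demanding than the risk tolerance bound (2). For example, take logarithmic utility, $\ell=0.4w$, and $(T+2)c_2\le0.2w$. Then (2) holds and policies are monotonic in beliefs. Yet for any price cut, however small, there is an MLR example in which adoption moves from date $T$ to date 2.

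### 6.3. The Role of Constant Absolute Risk Aversion

Our last result shows that Proposition 3.1(ii) extends to no other DARA utility, even if we impose (2) and consider only deep price cuts.

**Proposition 6.3 (Necessity of CARA).** *Suppose $u$ is DARA but not CARA, and let $R\ge2$ be an integer. There are $w$, $\ell$, $n\ge1$, prices with $c_2=Rc_1$, a four-outcome prior, and an MLR test such that, with $T=Rn$:*

*(i) The bound (2) holds at both prices.*

*(ii) On the all-pass path, the DM adopts at date $n$ at price $c_1$ and at date $Rn$ at price $c_2$.*

*If $u'(\infty)=0$, this path can be given probability arbitrarily close to one.*

**Proof.** Since $\rho$ is continuous, nonincreasing, and not constant, there is a $y>0$ with $\rho(x)>\rho(y)$ for all $x<y$. Let $\delta=y/(16R)$ and $\ell=\min\{y/4,\,1/\rho(y/2)\}$.

Choose $a$ with $\rho(y)<a<\rho(y-\delta)$, and let $\tilde z=a\sigma^2/2\pm\sigma$ with equal probabilities. By Taylor's theorem,

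$$\mathbb Eu(x+\tilde z)-u(x)=\tfrac12u'(x)\,(a-\rho(x))\,\sigma^2+o(\sigma^2).$$

Fix $\sigma$ so small that $\tilde z>-\ell$ and $\tilde z$ is strictly accepted at wealth $y$ and strictly refused at wealth $y-\delta$.

Set $w=y+\delta/(R-1)$, $c_1=\delta/((R-1)n)$, and $c_2=Rc_1$. Then $w-nc_1=y$ and $w-nc_2=y-\delta$. Both prices tend to zero as $n$ grows, so for large $n$ we have $c_2<\ell$ and (5) holds.

Finally, $(T+2)c_2\le4R\delta=y/4$. Thus $w-\ell-(T+2)c_2\ge y/2$, which gives positive wealth and (2). Apply Proposition 5.2. □

## 7. Conclusions

A lower price of information favors waiting at any given wealth, but it also changes the wealth at which later decisions are made. Over the class of power utilities, the second effect can produce any pattern of positive adoption dates at finitely many prices. For a given DARA utility and worst-case loss, Proposition 6.1 identifies the dates to which a price cut can advance the decision. For power utility with $\gamma\ge1$ and moderate spending, the first such date is $\lfloor w/\ell\rfloor$.

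These are worst-case results. The general constructions use very large gains and tests whose failures are nearly conclusive, and Proposition 4.1 also uses high risk aversion. They do not tell us how common reversals are, although Section 2.2 shows that reversals occur with an ordinary test and $\gamma=2$. Each construction rests on finitely many strict inequalities, so it survives small changes in the data, including discounting as in SU's Section 9 with a discount factor near one.

Two questions remain open. We have not determined the exact boundary with discounting. We also do not know which patterns across many prices can occur when the utility is fixed and MLR is required.

## Appendix A

In the constructions, we describe priors by positive weights that need not sum to one. Normalizing them does not affect any comparison of plans.

### A.1. Proof of Proposition 4.1

*Step 1: Auxiliary functions.* Let $S=Tc_m$, $\Delta=\min_i(c_{i+1}-c_i)$, and $Q=6S/\Delta>6$. For $j=1,\dots,m$, define

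$$y_j=SQ^{m+1-j},\qquad z_j=y_j+c_jd_j,\qquad t_j=-\frac{c_jd_j+\Delta/2}{y_j}-\ln y_j,\qquad h_j=-\frac{\Delta}{2y_j}.$$

Since $y_j-y_{j+1}>S$, we have $z_1>\dots>z_m>S$. Also, $-1<h_j<0$. For $0\le n\le T$ and $0<c\le c_m$, let

$$f_j(n,c)=t_j+\frac{c_jn}{y_j}+\ln(z_j-cn).$$

Put $s=(cn-c_jd_j)/y_j$ and $\psi(s)=-\ln(1-s)-s$. Then

$$f_j(n,c)=\frac{(c_j-c)n-\Delta/2}{y_j}-\psi(s). \tag{A.1}$$

Since $|s|\le S/y_j<1/6$, we have $0\le\psi(s)\le s^2\le\Delta/(6y_j)$, and $\psi(s)=0$ only if $s=0$.

We claim that, for every $i$,

$$f_i(n,c_i)<h_i\ \text{ for all } n\ne d_i,\qquad f_j(d_i,c_i)\ge h_i\ \text{ for all } j. \tag{A.2}$$

The first statement, and the case $j=i$ of the second, are immediate from (A.1). If $j>i$, then $(c_j-c_i)d_i\ge\Delta$ because $d_i\ge1$. Hence $f_j(d_i,c_i)\ge\Delta/(3y_j)>h_i$. If $j<i$, then $y_j\ge Qy_i$, and

$$f_j(d_i,c_i)\ge-\frac{S+2\Delta/3}{y_j}\ge-\frac{2S}{Qy_i}=-\frac{\Delta}{3y_i}>h_i .$$

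*Step 2: The decision problem.* Choose $w>z_1$ so large that $t_j+\ln(w-S)\ge0$ for all $j$. Define $G>0$ by $w+G-S=ew$. Let $u(y)=-y^{-\beta}$, where $\beta>0$ will be taken large. The outcomes are as follows.

| Benefit | Prior weight | Probability of passing |
|---|---|---|
| $\theta_j=z_j-w$, for $j=1,\dots,m$ | $e^{-\beta t_j}$ | $e^{-\beta c_j/y_j}$ |
| $G$ | $K=(ew)^\beta$ | $1-\eta$ |

Given $\beta$, choose $\eta>0$ so small that

$$1-\eta>e^{-\beta c_1/y_1},\qquad T\eta\le\tfrac12\min\{1,\varepsilon\},\qquad T\eta K(w-S)^{-\beta}\le1 .$$

Both $\theta_j$ and its probability of passing decrease in $j$, so the test satisfies MLR. Wealth stays positive because $z_m>S$.

By the choice of $w$, each bad outcome has weight at most $(w-S)^\beta\le e^{-\beta}K$. The all-pass path therefore has probability at least $(1-T\eta)/(1+me^{-\beta})$. This is at least $1-\varepsilon$ for large $\beta$.

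*Step 3: Optimal plans.* Fix the price $c_i$. An optimal plan minimizes the weighted expectation of $-u>0$, which we call its loss. Adopting after $n$ consecutive passes contributes, at outcome $\theta_j$, the loss

$$e^{-\beta t_j}\,e^{-\beta c_jn/y_j}\,(z_j-c_in)^{-\beta}=e^{-\beta f_j(n,c_i)}. \tag{A.3}$$

Consider the plan that rejects at the first failure and adopts after $d_i$ passes. By (A.2) and (A.3), adoption contributes at most $e^{-\beta h_i}$ at each bad outcome. Rejection contributes at most $e^{-\beta t_j}(w-S)^{-\beta}\le1$ at each bad outcome. At $G$, adoption contributes at most $K(w+G-S)^{-\beta}=1$, and rejection contributes at most 1 by the choice of $\eta$. Since $h_i<0$, the total loss is at most

$$(2m+2)\,e^{-\beta h_i}. \tag{A.4}$$

On the all-pass path, every plan either adopts or rejects at some date $n\le T$. If it rejects, its loss is at least $K(1-\eta)^Tw^{-\beta}\ge e^\beta/2$. If it adopts at a date $n\ne d_i$, its loss is at least $e^{-\beta f_i(n,c_i)}$.

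The numbers $h_i$ and $f_i(n,c_i)$ do not depend on $\beta$. Because $h_i>-1$ and (A.2) holds, both lower bounds exceed (A.4) for large $\beta$, simultaneously for all $i$ and all $n\ne d_i$. Every optimal plan at price $c_i$ therefore adopts at date $d_i$ on the all-pass path. □

### A.2. Proof of Proposition 5.1

Let the blocks begin at dates $0=k_1<\dots<k_J$. Define $a_1=0$ and $a_j=a_{j-1}+k_j-\tfrac12$. Let $r\in(0,1)$. Give the outcomes of block $j$ the total weight $r^{a_j}$, divided according to that block's gamble. Let each of these outcomes pass with probability $r^{J+1-j}$.

After $k$ passes, block $j$ has weight $\omega_j(k)=r^{a_j+k(J+1-j)}\le1$, and

$$\omega_j(k)/\omega_{j-1}(k)=r^{\,k_j-k-1/2}.$$

Hence, if date $k$ lies in block $j$, every other block has weight at most $\sqrt r\,\omega_j(k)$.

Add an outcome $G>T\bar c$ that exceeds all the others. Give it the weight $K=\delta/u'(w+G-T\bar c)$, where $\delta>0$. For now, let it pass with probability one.

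Let $M$ bound the difference between any two terminal utilities that can occur when $\theta\ne G$. It does not depend on $r$, $\delta$, or $G$. For a date $k<T$ in block $j$, let $\Gamma_k(c)$ be the weighted value of waiting minus that of adopting, after $k$ passes, divided by $\omega_j(k)$.

*A lower bound.* Consider buying one more test and adopting if and only if it is passed. Block $j$ contributes at least $D_k(c)-rM$. By concavity, the weighted cost of the fee at $G$ is at most $\bar c\delta$. Therefore

$$\Gamma_k(c)\ge D_k(c)-rM-JM\sqrt r-\frac{\bar c\,\delta}{\omega_j(k)}. \tag{A.5}$$

*An upper bound.* Conditional on block $j$, the signals are independent of $\theta$. The conditional expected utility of any waiting plan is thus an average of terms $u(w-Nc)$ and $\mathbb Eu(w-Nc+\tilde z_k)$ with $N\ge k+1$. At $G$, no plan improves on immediate adoption. Therefore

$$\Gamma_k(c)\le\max\big\{D_k(c),\ \mathbb Eu(w-(k+1)c+\tilde z_k)-\mathbb Eu(w-kc+\tilde z_k)\big\}+JM\sqrt r. \tag{A.6}$$

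The second entry in the maximum is strictly negative.

*Choosing the parameters.* There are finitely many pairs $(k,c)$. Choose $r$ small, and then $\delta$ small. By (A.5) and (A.6), $\Gamma_k(c)$ then has the sign of $D_k(c)$ whenever $D_k(c)\ne0$, for every choice of $G$.

After $k\le T$ passes, the weighted advantage of adopting over rejecting is at least

$$K\big[u(w+G-T\bar c)-u(w)\big]-JM\ \ge\ \delta\,(G-T\bar c)-JM .$$

This is positive for large $G$, which gives (i) and (ii). If $u'(\infty)=0$, then $K\to\infty$ as $G\to\infty$, so the prior probability of $G$ tends to one.

Finally, reduce the probability that $G$ passes to $1-\eta>r$. There are finitely many plans, and their values are continuous in $\eta$. All the strict comparisons therefore persist for small $\eta>0$. The probability of passing increases from block to block and is largest at $G$, which gives the statement about MLR. □

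### A.3. Proof of Proposition 6.1

For $i=1,2$, $0\le k<T$, and $\theta\ge-\ell$, define

$$
\begin{aligned}
A_i^k(\theta)&=u(w+\theta-kc_i)-u(w+\theta-(k+1)c_i),\\
B_i(\theta)&=u(w+\theta-nc_i)-u(w-(n+1)c_i).
\end{aligned}
$$

Then $A_i^k>0$ and $B_i(-\ell)=-b_i$. Also, $B_1(\theta)/B_2(\theta)\to\kappa$ as $\theta\to\infty$. When $u$ is unbounded above, this limit holds because $B_2\to\infty$ while $B_1-B_2$ stays bounded, by concavity.

Clearly (ii) implies (iii). We prove the other two implications.

**(i) implies (ii).** Let $\mu=\max\{\kappa,\lambda\}\le1$. We first show that, for all $\theta\ge-\ell$ and $n\le k<T$,

$$A_1^k(\theta)\le\mu A_2^k(\theta),\qquad B_1(\theta)\le\mu B_2(\theta). \tag{A.7}$$

For the first inequality, let $\nu$ be the measure $e^{\rho_\infty x}dx$, and let $I_i=[kc_i,(k+1)c_i]$. Then $A_i^k(\theta)$ is the $\nu$-integral over $I_i$ of the function $u'(w+\theta-x)e^{-\rho_\infty x}$. This function is nondecreasing in $x$ because $\rho\ge\rho_\infty$. Both endpoints of $I_2$ exceed those of $I_1$, so its $\nu$-average over $I_2$ is at least its $\nu$-average over $I_1$. Hence

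$$\frac{A_1^k(\theta)}{A_2^k(\theta)}\le\frac{\nu(I_1)}{\nu(I_2)}=\lambda\,e^{-\rho_\infty(k-n)(c_2-c_1)}\le\mu .$$

For the second inequality, let $\phi=B_1-\mu B_2$. By (i), $\phi(-\ell)=\mu b_2-b_1\le0$. The derivative $\phi'(\theta)$ has the sign of

$$\exp\Big(-\int_{w+\theta-nc_2}^{w+\theta-nc_1}\rho(x)\,dx\Big)-\mu .$$

If $\mu=1$, this expression is nonpositive, so $\phi\le0$. If $\mu<1$, then $u$ is bounded above, and $\phi(\infty)=(\kappa-\mu)B_2(\infty)\le0$. By DARA, the expression is nondecreasing in $\theta$, so $\phi$ is quasiconvex. It is nonpositive at both ends of $[-\ell,\infty)$ and hence throughout. This proves (A.7).

Now take a history of length $n$ after which the DM waits at price $c_2$. Take her optimal plan from that point, with stopping date $N\ge n+1$. At price $c_i$, the realized utility of adopting immediately minus that of following this plan is

$$
X_i=\begin{cases}\sum_{k=n}^{N-1}A_i^k(\theta)&\text{if the plan adopts},\\[2pt] B_i(\theta)+\sum_{k=n+1}^{N-1}A_i^k(0)&\text{if the plan rejects}.\end{cases}
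$$

By (A.7), $X_1\le\mu X_2$ in every realization. Conditional on the history, $\mathbb EX_2\le0$, and so $\mathbb EX_1\le0$. At price $c_1$, waiting is therefore at least as good as adopting. It is better than rejecting by Proposition 3.1(iii). Thus the DM waits, and there is no reversal at date $n$.

**(iii) implies (i).** Suppose (i) fails. We construct a reversal in each of two cases.

*Case 1: $b_1/b_2<\kappa$.* Choose $\ell'\in(c_2,\ell)$ close to $\ell$ and $g>0$ large, so that

$$\frac{-B_1(-\ell')}{B_1(g)}<\frac{-B_2(-\ell')}{B_2(g)} .$$

Both ratios are positive. Let $s$ lie strictly between them. Let $\tilde z$ equal $g$ with probability $s/(1+s)$ and $-\ell'$ otherwise. Then $\mathbb EB_1(\tilde z)>0>\mathbb EB_2(\tilde z)$, which is (5). Proposition 5.2 gives the reversal and also the last statement of Proposition 6.1.

*Case 2: $\kappa\le b_1/b_2<\lambda$.* Here $\kappa<1$, so $u$ is bounded above, and $A_i^n(G)\to0$ as $G\to\infty$. Moreover, $u'(w+G-x)/u'(w+G)\to e^{\rho_\infty x}$ uniformly for bounded $x$. Hence $A_1^n(G)/A_2^n(G)\to\lambda$.

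We use two outcomes. The outcome $-\ell$ has weight $r^{-n}$ and passes with probability $r$. The outcome $G>0$ has weight $K$ and, for now, always passes. At date $k$ and price $c_i$, buying one more test and adopting only on a pass gains, at the outcome $-\ell$,

$$b_i^k(r)=(1-r)\,u(w-(k+1)c_i)+r\,u(w-(k+1)c_i-\ell)-u(w-kc_i-\ell).$$

As $r\to0$, each $b_i^k(r)$ has a positive limit, and $b_2^n(r)$ increases to $b_2$. Fix $r$ so small that $b_1<\lambda\, b_2^n(r)$ and that $b_i^k(r)>r\,b_2$ for all $k<n$ and both $i$. For all large $G$, we can then choose $K$ with

$$\frac{b_1}{A_1^n(G)}<K<\frac{b_2^n(r)}{A_2^n(G)} .$$

Since $K\to\infty$ as $G\to\infty$, we may take $G$ so large that adopting is strictly better than rejecting throughout the all-pass path. It remains to compare waiting with adopting on that path.

- At a date $k<n$, concavity gives $A_i^k(G)\le A_2^n(G)$. One more test gains $r^{k-n}b_i^k(r)-KA_i^k(G)>b_2-KA_2^n(G)>0$. The DM waits at both prices.
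- At date $n$ and price $c_2$, one more test gains $b_2^n(r)-KA_2^n(G)>0$. The DM waits.
- At date $n$ and price $c_1$, any waiting plan gains at most $b_1$ at $-\ell$ and loses at least $A_1^n(G)$ at $G$. Since $b_1<KA_1^n(G)$, the DM adopts.

These comparisons are strict, so they persist when $G$ passes with probability $1-\eta>r$ for small $\eta>0$. This gives an MLR test with a reversal at date $n$. □
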